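\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sk}{sk}
\DeclareMathOperator{\Pa}{Pa}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\title{\bf An elementary proof of supergraph consistency for cautious causal model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The equivalence-PC algorithm of Malinsky deletes an edge from a causal graph only when a test finds evidence that some partial correlation is small. Its main guarantee is that, for a suitable sequence of test levels, every true adjacency is retained with probability tending to one. The existing proof rests on a concentration inequality derived from the exact density of the sample correlation. We give a short, self-contained proof. A false deletion requires a partial correlation to be \emph{under}estimated in magnitude, and the inequality $2ab\le a^2+b^2$ reduces this one-sided event to a comparison of two independent chi-squared variables. The argument gives an explicit finite-sample bound, applies to every sequence of levels tending to zero, and makes no use of an upper bound on the partial correlations. We also obtain the companion result on monotonicity in the equivalence threshold, again for every such sequence of levels.
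\end{abstract}

\section{Introduction}

When an estimated causal graph is used to choose adjustment variables, a missing edge is more dangerous than a superfluous one: an adjustment set that is valid in a directed acyclic graph (DAG) containing the true DAG remains valid in the true DAG \citep{peters2015}. With this in mind, \citet{malinsky2024} replaces the independence tests in the PC algorithm \citep{sgs2000} by equivalence tests, which place the burden of proof on deleting an edge. The resulting procedure is called equivalence-PC, or e-PC. Its main guarantee, Theorem 2 of that paper, is \emph{supergraph consistency}: there are levels $\alpha_n\to0$ for which the estimated skeleton contains the true skeleton with probability tending to one. Theorem 3 of that paper builds on this to show that the skeletons estimated at two different thresholds are asymptotically nested.

The only proof of supergraph consistency that we know in the literature is the original one. It takes a union bound over tests and then appeals to Lemma 3 of \citet{kalisch2007}, which is where the work lies. That lemma starts from the analysis by \citet{hotelling1953} of the exact density of a sample correlation. It bounds a tail integral of the density by a two-variable maximization, passes to partial correlations by a theorem of \citet{fisher1924}, and passes to Fisher's $z$-scale by a Taylor expansion. The last step needs a second use of the tail bound to control a random derivative, and the constants deteriorate as correlations approach $\pm1$.

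Other known tools could be put in place of that lemma. \citet{harris2013} analyze PC by combining a concentration inequality for correlations with three lemmas that follow the error through matrix inversion and normalization; their bound involves a smallest eigenvalue. \citet{salnikov2024} approaches concentration of the sample correlation through its moments. For a fixed distribution one could also quote the asymptotic normality of the $z$-transformed partial correlation \citep{anderson2003}. This moves the work into the multivariate central limit theorem and the delta method, and gives no finite-sample bound. All of these describe the estimation error in both directions. The starting point of this paper is that supergraph consistency involves only one direction, and that in this direction the sample correlation is bounded, sample by sample, by a much simpler quantity.

The ingredients are classical. Treating the conditioning variables by projection is the idea of \citet{fisher1924}. Passing to the sum and difference of two Gaussian variables is the device of \citet{pitman1939} and \citet{morgan1939}. The simpler quantity just mentioned is the correlation estimator for variables known to have equal variances, whose distribution was found by \citet{delury1938} and \citet{pitman1939}. Our deterministic step is an elementary relative of the generalized Wielandt inequality \citep{bauer1960,lin2012} and of the perturbation inequalities for correlations in \citet{dumbgen1998}, and our final step is the exponential Markov inequality of \citet{chernoff1952}. We claim only the combination of these ideas, and everything we need from them is derived below.

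We make two contributions. First, we prove supergraph consistency from a single lemma, whose proof uses Gaussian regression, the inequality $2ab\le a^2+b^2$, and the chi-squared moment generating function. No correlation density, limit theorem, Taylor expansion or matrix perturbation bound is involved. The conclusion is also stronger than the original, since it holds for every sequence $\alpha_n\to0$ and comes with an explicit bound that is free of the covariance matrix. Second, we deduce the nesting property for every such sequence. Proofs are given in the Appendix.

\section{Background}

Let $X=(X_1,\dots,X_p)$ be a Gaussian random vector with positive definite covariance matrix, indexed by $V=\{1,\dots,p\}$. We observe $n$ independent copies of $X$ and write $x_k\in\mathbb{R}^n$ for the vector of observations on $X_k$. Except in Section 4, $p$ is fixed and $n\ge p+2$.

\subsection{Graphical Models}

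The \emph{skeleton} $\sk(\G)$ of a graph $\G$ records its adjacencies and forgets their orientations. The law of $X$ is \emph{Markov} with respect to a DAG $\G_0$ if every d-separation in $\G_0$ corresponds to a conditional independence, and \emph{faithful} if the converse holds. We need one standard consequence of each property \citep{sgs2000}. Under faithfulness, variables adjacent in $\G_0$ are dependent given any set of other variables. Under the Markov property, $X_i$ is independent of its other non-descendants given its parents $\Pa_i$.

\subsection{Partial Correlations}

A \emph{triple} $(i,j,S)$ consists of distinct vertices $i,j$ and a set $S\subseteq V\setminus\{i,j\}$. Up to exchanging $i$ and $j$, the number of triples is
\[
N=\binom p2 2^{p-2}.
\]
The partial correlation $\rho_{ij.S}$ is the correlation between the residuals of $X_i$ and $X_j$ after linear regression on $X_S$. By Gaussianity it vanishes exactly when $X_i$ and $X_j$ are independent given $X_S$.

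For the sample version, let $\Pi$ be the orthogonal projection of $\mathbb{R}^n$ onto the orthogonal complement of the all-ones vector and the vectors $x_k$, $k\in S$. Then $\widehat\rho_{ij.S}$ is the cosine of the angle between $\Pi x_i$ and $\Pi x_j$. This agrees with the usual estimator computed from the empirical covariance matrix. Since the data have a density, whenever $n\ge|S|+3$ it holds almost surely that $\Pi$ has rank $n-|S|-1$ and that $|\widehat\rho_{ij.S}|<1$. Fisher's transformation is the odd, increasing function
\[
z(r)=\tfrac12\log\frac{1+r}{1-r},\qquad -1<r<1.
\]

\subsection{The Equivalence-PC Algorithm}

The adjacency search of PC starts from the complete graph and proceeds in rounds $s=0,1,\dots$. In round $s$, each ordered pair $(i,j)$ that is still adjacent is tested given the $s$-element sets $S$ of neighbors of $i$ other than $j$, and the edge is deleted as soon as a test calls for it. The search ends when no pair has enough neighbors for the next round. In the stable variant \citep{colombo2014}, the neighbor sets are refreshed only between rounds; our arguments cover both variants. The subsequent orientation steps leave the skeleton unchanged.

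Fix a threshold $\delta\in(0,1)$ and a level $\alpha\in(0,1/2)$, and put $q=\Phi^{-1}(1-\alpha)>0$, where $\Phi$ is the standard normal distribution function. In e-PC, a test calls for deletion when it rejects the hypothesis $|\rho_{ij.S}|\ge\delta$. The two one-sided conditions in \citet[Section 4.1]{malinsky2024} are together equivalent to
\begin{equation}\label{eq:rule}
z(|\widehat\rho_{ij.S}|)<z(\delta)-\frac{q}{\sqrt{n-|S|-3}}.
\end{equation}
We write $\widehat\G_{n,\delta}$ for the output. When the level $\alpha_n$ depends on $n$, we write $q_n=\Phi^{-1}(1-\alpha_n)$.

\section{Theoretical Guarantees}

We work under the first two assumptions of \citet{malinsky2024}.
\begin{itemize}
\item[(A1)] $X$ is Gaussian as in Section 2, and its law is Markov and faithful with respect to a DAG $\G_0$.
\item[(A2)] Every nonzero partial correlation satisfies $|\rho_{ij.S}|\ge\delta_0$.
\end{itemize}
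His third assumption, an upper bound on the $|\rho_{ij.S}|$, plays no role here. The probabilistic content of supergraph consistency is the following one-sided inequality, which needs only Gaussianity.

\begin{Lem}\label{lem}
Let $(i,j,S)$ be a triple with $\nu=n-|S|-1\ge2$. For every $t>0$,
\[
\PP\bigl(z(|\widehat\rho_{ij.S}|)\le z(|\rho_{ij.S}|)-t\bigr)\le(\cosh t)^{-\nu}.
\]
\end{Lem}

The reason is that $e^{2z(\rho)}=(1+\rho)/(1-\rho)$ is a ratio of variances: for two standardized variables with correlation $\rho$, it is the variance of their sum divided by the variance of their difference. The corresponding ratio of sums of squares never exceeds $e^{2z(|\widehat\rho|)}$, and its numerator and denominator are independent scaled chi-squared variables. We can therefore work on the $z$-scale from the start. A union bound then gives the main theorem.

\begin{Thm}[Supergraph consistency]\label{thm:main}
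Suppose that (A1) and (A2) hold and that $\delta\le\delta_0$. For every $n\ge p+2$ and $\alpha\in(0,1/2)$,
\begin{equation}\label{eq:main}
\PP\bigl(\sk(\G_0)\not\subseteq\sk(\widehat\G_{n,\delta})\bigr)\le N\Bigl(\cosh\frac{q}{\sqrt n}\Bigr)^{-(n-p)}.
\end{equation}
Consequently $\PP(\sk(\G_0)\subseteq\sk(\widehat\G_{n,\delta}))\to1$ for every sequence of levels $\alpha_n\to0$.
\end{Thm}

This contains Theorem 2 of \citet{malinsky2024}, including the boundary case $\delta=\delta_0$. That theorem asserts the existence of one suitable sequence of levels. Read literally, it could be satisfied by levels so small that \eqref{eq:rule} never holds and no edge is deleted, so its substance lies in the sequence chosen in its proof,
\begin{equation}\label{eq:levels}
\alpha_n=1-\Phi(\sqrt n\,\delta/2).
\end{equation}
For these levels the bound \eqref{eq:main} is $N(\cosh(\delta/2))^{-(n-p)}$. Thus the simpler proof keeps the exponential decay implicit in the original, and it does so uniformly over all distributions satisfying (A1) and (A2).

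We turn to the companion result. Part (a) below confirms that e-PC does delete the absent edges unless the levels are too small, and part (b) is the nesting property.

\begin{Thm}[Exact recovery and monotonicity]\label{thm:mono}
Suppose that (A1) and (A2) hold, and let $\alpha_n\to0$.
\begin{itemize}
\item[(a)] If $\delta\le\delta_0$ and $\limsup_n q_n/\sqrt n<z(\delta)$, then $\PP(\sk(\widehat\G_{n,\delta})=\sk(\G_0))\to1$.
\item[(b)] If $\delta<\delta'\le\delta_0$ and both graphs are computed from one sample at level $\alpha_n$, then $\PP(\sk(\widehat\G_{n,\delta'})\subseteq\sk(\widehat\G_{n,\delta}))\to1$.
\end{itemize}
\end{Thm}

Part (b) contains Theorem 3 of \citet{malinsky2024}. Since $\delta/2<z(\delta)$, part (a) applies to the levels \eqref{eq:levels}. Nesting therefore also holds if each of the two runs uses \eqref{eq:levels} with its own threshold, because both skeletons then equal $\sk(\G_0)$ with probability tending to one.

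\section{Other constraint-based algorithms}

The proof of Theorem \ref{thm:main} uses one fact about the algorithm: a pair $i,j$ is nonadjacent in the output only if \eqref{eq:rule} holds for some $S$. It also uses one fact about $\G_0$: adjacent variables are dependent given every $S$. The theorem therefore holds unchanged for the FCI algorithm \citep{sgs2000} run with equivalence tests, where $\G_0$ is now a maximal ancestral graph to which the observed Gaussian law is faithful.

If conditioning sets are limited to at most $m$ elements and $n\ge m+4$, there are at most $p^{m+2}$ relevant triples. The same proof then bounds the probability of a false deletion by $p^{m+2}(\cosh(q/\sqrt n))^{-(n-m-1)}$, even when $p>n$.

\section{Conclusion}

Cautious model selection guards against one kind of error, and its analysis needs only one tail of the sample partial correlation. That tail can be bounded without knowing the distribution of the statistic. The resulting guarantee shares some limitations with the original. It concerns adjacencies rather than orientations, and it relies on the lower bound (A2), which can be restrictive \citep{uhler2013}. In addition, because of the union bound, \eqref{eq:main} is informative for small levels but generally not for a conventional choice such as $\alpha=0.05$.

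\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem}]
Write $\rho=\rho_{ij.S}$ and $\widehat\rho=\widehat\rho_{ij.S}$. Changing the sign of $X_j$ if necessary, assume $\rho\ge0$. Let $\epsilon_i,\epsilon_j$ be the population residuals of $X_i,X_j$ on $X_S$, scaled to have variance one. They form a centered Gaussian pair with correlation $\rho$, independent of $X_S$. Let $e_i,e_j\in\mathbb{R}^n$ hold their values on the $n$ observations, and put $u=\Pi e_i$ and $v=\Pi e_j$. Since $\Pi$ annihilates affine functions of the observed $X_S$, the vectors $\Pi x_i$ and $\Pi x_j$ are positive multiples of $u$ and $v$. Hence
\[
2|\langle u,v\rangle|=2|\widehat\rho|\,\|u\|\,\|v\|\le|\widehat\rho|\,\bigl(\|u\|^2+\|v\|^2\bigr),
\]
and expanding $\|u\pm v\|^2$ gives
\begin{equation}\label{eq:ratio}
\frac{\|u+v\|^2}{\|u-v\|^2}\le\frac{1+|\widehat\rho|}{1-|\widehat\rho|}=e^{2z(|\widehat\rho|)}.
\end{equation}

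The vectors $e_i+e_j$ and $e_i-e_j$ are jointly Gaussian and uncorrelated, hence independent, with laws $N(0,2(1\pm\rho)I_n)$. Condition on the observed values of $X_S$. This leaves the law of $(e_i,e_j)$ unchanged and makes $\Pi$ a fixed projection of rank $\nu$. Therefore
\[
\|u+v\|^2=2(1+\rho)A,\qquad \|u-v\|^2=2(1-\rho)B,
\]
where $A$ and $B$ are independent $\chi^2_\nu$ variables. The left side of \eqref{eq:ratio} equals $e^{2z(\rho)}A/B$, so the event $z(|\widehat\rho|)\le z(\rho)-t$ implies $A/B\le e^{-2t}$, that is, $e^{-t}B-e^{t}A\ge0$.

Recall that $\E\,e^{sA/2}=(1-s)^{-\nu/2}$ for $s<1$, and note that $1\pm e^{\pm t}\sinh t=e^{\pm t}\cosh t>0$. By Markov's inequality,
\begin{align*}
\PP\bigl(e^{-t}B-e^{t}A\ge0\bigr)
&\le\E\exp\Bigl\{\tfrac12(\sinh t)\bigl(e^{-t}B-e^{t}A\bigr)\Bigr\}\\
&=\bigl\{(1-e^{-t}\sinh t)(1+e^{t}\sinh t)\bigr\}^{-\nu/2}=(\cosh t)^{-\nu}.\qedhere
\end{align*}
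\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $i$ and $j$ are adjacent in $\G_0$, then (A1) and (A2) give $|\rho_{ij.S}|\ge\delta_0\ge\delta$ for every $S$. By \eqref{eq:rule}, their edge can be deleted only if
\[
z(|\widehat\rho_{ij.S}|)\le z(|\rho_{ij.S}|)-q/\sqrt n
\]
for some $S$. Apply Lemma \ref{lem} with $t=q/\sqrt n$ and $\nu\ge n-p$, and sum over at most $N$ triples to obtain \eqref{eq:main}. If $\alpha_n\to0$, then $q_n\to\infty$, and
\[
\Bigl(\cosh\frac{q_n}{\sqrt n}\Bigr)^{n-p}\ge\Bigl(1+\frac{q_n^2}{2n}\Bigr)^{n-p}\ge1+\frac{n-p}{2n}\,q_n^2\longrightarrow\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mono}]
(a) The right side of \eqref{eq:rule} is at least $z(\delta)-q_n/\sqrt{n-p-1}$. By hypothesis there is a constant $c\in(0,1)$ such that this exceeds $z(c)$ for all large $n$. For such $n$, every triple with $|\widehat\rho_{ij.S}|<c$ satisfies \eqref{eq:rule}.

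Suppose $\rho_{ij.S}=0$. Given the observed values of $X_S$, the vectors $u,v$ in the proof of Lemma \ref{lem} are then independent standard Gaussian vectors in a space of dimension $\nu$. Given $u$ as well, $\widehat\rho_{ij.S}$ is one coordinate of a uniformly distributed unit vector in that space. So $\E\,\widehat\rho_{ij.S}^{\,2}=1/\nu$ and $\PP(|\widehat\rho_{ij.S}|\ge c)\le1/(c^2\nu)\to0$. Together with Theorem \ref{thm:main}, this shows that with probability tending to one, no true edge is deleted and every triple with zero partial correlation satisfies \eqref{eq:rule}.

On this event, let $i,j$ be nonadjacent in $\G_0$. By acyclicity we may label them so that $j$ is not a descendant of $i$, and then $\rho_{ij.\Pa_i}=0$ by the Markov property. The members of $\Pa_i$ remain neighbors of $i$ throughout the search. If the edge between $i$ and $j$ survived to the end, the search would therefore reach round $|\Pa_i|$, test $(i,j,\Pa_i)$, and delete the edge, a contradiction. Thus $\sk(\widehat\G_{n,\delta})=\sk(\G_0)$. The same argument applies along any subsequence of sample sizes on which the hypothesis holds.

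(b) For those $n$ with $q_n/\sqrt n\ge z(\delta)$, the rule \eqref{eq:rule} cannot hold at threshold $\delta$. Then $\sk(\widehat\G_{n,\delta})$ is complete and the inclusion is certain. Along the remaining $n$, if there are infinitely many, $\limsup q_n/\sqrt n\le z(\delta)<z(\delta')$. Part (a) at threshold $\delta'$ and Theorem \ref{thm:main} at threshold $\delta$ then give
\[
\sk(\widehat\G_{n,\delta'})=\sk(\G_0)\subseteq\sk(\widehat\G_{n,\delta})
\]
with probability tending to one.
\end{proof}

\end{document}
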